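# A Short Proof of the Performance Bound for Incentive-Aware Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentive-aware federated learning (IAFL), each client keeps its own model and is rewarded with the average of a random subset of the local updates. The main theorem of Wu et al. (2024) bounds the optimality gap of each client in terms of the sizes of these subsets. We give a short proof consisting of one descent inequality, one drift estimate and an induction. It yields a stronger bound, with no heterogeneity or variance term, under a weaker condition on the learning rate. It also accounts for the bias caused by a client always receiving its own update, which the original proof omits. As a by-product, we settle the companion results on stochastic recovery. Asymptotic convergence holds, whereas the finite-time recovery bound holds for uniformly sampled subsets and can fail for the published algorithm.

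## 1 Introduction

Federated learning (FL) depends on clients who pay for their own data and computation. To reward them during training, Wu et al. (2024) introduced IAFL, in which a client that contributes more may aggregate more of the other clients' updates. Their Theorem 1 is the formal link between this rule and client incentives: it gives each client a performance guarantee that improves with its contribution.

The original proof follows the squared distance to the optimum. Over several pages, it separates gradient noise, client drift and data heterogeneity, and then recombines them. *Can the same guarantee be obtained without this decomposition?* We show that it can, by following the loss itself. The local gradients of an iteration define a quadratic lower bound on the global loss, and minimizing this quadratic gives the required contraction. The local optima never enter the argument, and the drift between clients is summed over iterations by the triangle inequality.

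After recalling the setting (Sections 3 and 4), we state the bound in a stronger form (Section 5.1) and discuss stochastic recovery (Section 5.2). Appendix A contains the entire proof of the main theorem. Appendix B concerns recovery only.

## 2 Related works

**Analysis of IAFL.** The only earlier proof of the bound that we know is that of Wu et al. (2024, Appendices D.1 and D.2). Two of its steps are not valid as written. Step (b) of their equation (22) applies an upper bound to a squared distance that has a negative coefficient. Their Lemma D.2 assumes that all clients' rewards have the same expectation, although each client's subset always contains that client. We use none of their lemmas. Maleki et al. (2026) also prove guarantees for incentive-aware FL, but their clients share one global model.

**Local SGD.** The original proof adapts the FedAvg analysis of Li et al. (2020). From this line of work we keep the bound on local steps through bounded second moments (Stich, 2019) and the usual induction for learning rates of order $1/t$.

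**Function-value arguments and inexact oracles.** Our template is the short analysis of SGD under the Polyak–Łojasiewicz inequality by Karimi et al. (2016, Theorem 4). Treating gradients at shifted points as an approximate model of the objective is the inexact-oracle idea of Devolder et al. (2013). Jakovetić et al. (2014) and Rogozin et al. (2020) use inexact oracles in decentralized optimization. Our addition is the treatment of biased subset averages, with constants good enough to imply the IAFL bound.

## 3 Notations and backgrounds

There are $N$ clients with losses $F_m:\mathbb R^d\to\mathbb R$. The global loss $F=\frac1N\sum_mF_m$ has minimizer $\theta^*$ and minimum $F^*$. We write $|\cdot|$ for the Euclidean norm. All models start at $\theta_1$, and $\Delta=\mathbb E|\theta_1-\theta^*|^2$.

In iteration $t$, client $m$ starts from its model $\theta^1_{m,t}=\theta_{m,t}$ and takes $\tau$ stochastic gradient steps
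$$\theta^{j+1}_{m,t}=\theta^j_{m,t}-\eta_t\nabla F_m(\theta^j_{m,t},\xi^j_{m,t}).$$
Its update is $g_{m,t}=\theta^{\tau+1}_{m,t}-\theta_{m,t}$.

## 4 Incentive-aware federated learning

Each client has a given sequence of induced reward rates $\gamma'_{m,t}\in[1/N,1]$. In iteration $t$, the server forms a set $S_{m,t}$ of size $\gamma'_{m,t}N$, consisting of $m$ and a uniformly random subset of the other clients. These sets are independent of one another, of the past and of the current mini-batches. Then
$$\theta_{m,t+1}=\theta_{m,t}+\frac1{|S_{m,t}|}\sum_{k\in S_{m,t}}g_{k,t}.\tag{1}$$
The algorithm rounds fractional sizes up. All bounds below decrease with the rates, so we may assume that the sizes are integers.

We fix a client $i$ and put
$$a_{m,t}=\frac1{\gamma'_{m,t}}-1,\qquad A_t=a_{i,t}+\frac1N\sum_{m=1}^Na_{m,t}=\frac1N\sum_{m=1}^N\Big(\frac1{\gamma'_{m,t}}+\frac1{\gamma'_{i,t}}-2\Big).$$

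**Stochastic recovery.** In this variant, the server also keeps a reference model $\theta_{0,t}$. It follows (1) with an independent, uniformly random set of size $\gamma'_{0,t}N\ge1$. After each aggregation, every client's model is independently replaced by $\theta_{0,t+1}$ with probability $q$. The main theorem concerns (1) without recovery.

## 5 Theoretical analysis

Throughout, the losses are $L$-smooth and $\mu$-strongly convex, and the stochastic gradients along the run are unbiased with second moment at most $G^2$ (Assumptions 1 and 2 in Appendix A).

The bounds of Wu et al. (2024) also involve a variance bound $\tilde\Sigma^2$ and the heterogeneity $\Gamma=F^*-\frac1N\sum_m\min F_m$. We use only that these are nonnegative. With $s_t=t+\alpha$, their constants are
$$Q=2L\tau(2\tau+3)\Gamma+2\tau^3G^2+\tau^2\tilde\Sigma^2,\qquad B=Q+(\alpha+1)\mu^2\tau^2\Delta,$$
$$H_T=(2-2\mu\eta_T)\tau^3G^2,\qquad C_T=H_T\sum_{t=1}^T\frac{s_T^2}{s_t^2}A_t.$$

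### 5.1 Performance guarantee

**Theorem 1 (Performance bound).** *Let $\eta_t=1/(\mu\tau s_t)$ with $\alpha\ge4$. Define*
$$c_\tau=\frac52-\frac3{2\tau},\qquad M_T=(s_T-1)\sum_{t<T}\frac{A_t}{s_t^2}.$$
*Then the models (1) satisfy, for every $T\ge1$,*
$$\mathbb EF(\theta_{i,T})-F^*\le\frac L{2\mu^2}\Big(\frac{c_\tau G^2+(\alpha+1)\mu^2\Delta}{\alpha+T}+2G^2M_T\Big)\le\frac L{2\mu^2\tau^2}\cdot\frac{B+C_T}{\alpha+T}.\tag{2}$$

Appendix A gives the proof. The last expression is exactly the bound of Wu et al. (2024, Theorem 1), and their condition $\alpha\ge4L(\tau+1)/(\mu\tau)$ implies $\alpha\ge4$. The middle expression contains neither $\Gamma$ nor $\tilde\Sigma^2$, and it stays bounded as $\tau$ grows. It still decreases as the client's reward rates increase.

### 5.2 Stochastic recovery

Theorem 2 of Wu et al. (2024) takes $\eta_t=\beta/s_t$ and asserts the bound
$$\mathbb EF(\theta_{i,T+1})-F^*\le\frac L2\Delta\prod_{t=1}^T(1-2\mu\tau\eta_t)+\frac L2\sum_{t=1}^T\eta_t^2(Q+D_t+E_t)\prod_{l=t+1}^T(1-2\mu\tau\eta_l),\tag{3}$$
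where
$$D_t+E_t=H_t\sum_{u\le t}\frac{s_t^2}{s_u^2}(A_u+2a_{0,u})(1-q)^{t-u+1}.$$
We have used the indices that result from their recursion (42). The printed statement has $\theta_{i,T}$ on the left and $\eta_t$ in the last product.

Their derivation requires $\eta_t\le1/(4L(\tau+1))$ and treats every reward as an unbiased sample mean. With uniformly sampled sets, the rewards are unbiased and the bound is correct.

**Theorem 2 (Recovery with uniform sets).** *Suppose that every $S_{m,t}$ is instead uniform among all subsets of its size, and that $\eta_t\le1/(4L(\tau+1))$ for all $t$. Then (3) holds for every $q\in[0,1]$.*

The change of sampling rule cannot be omitted.

**Proposition 1 (Effect of self-inclusion).** *With the sets of Section 4, for every $q<1$, $\beta>0$ and $T\ge1$, there is an instance on which (3) fails for all large $\alpha$. The same is true with the printed indices.*

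Recovery nevertheless achieves its purpose for the published algorithm. The next statement contains Proposition 2 of Wu et al. (2024).

**Proposition 2 (Asymptotic convergence).** *With the sets of Section 4, let $q>0$ and $\eta_t=\beta/s_t$, where $\beta>0$ and $\alpha\ge0$. Then $\mathbb EF(\theta_{i,T})-F^*\to0$. If $2\beta\mu\tau>1$, the gap is $O(1/T)$.*

These three results are proved in Appendix B.

## 6 Conclusion & discussion

The IAFL performance bound follows from the function-value analysis of SGD, once the local gradients are viewed as one quadratic lower bound on the global loss. Like the original theorem, our result assumes prescribed reward rates and bounded second moments along the run. Rates computed from the current updates would require a further argument, because the sets would then depend on those updates.

## A Proof of the performance bound

**Assumption 1 (Smoothness and strong convexity).** *For all $m,x,y$,*
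$$\tfrac\mu2|x-y|^2\le F_m(x)-F_m(y)-\nabla F_m(y)\cdot(x-y)\le\tfrac L2|x-y|^2.$$

**Assumption 2 (Stochastic gradients).** *Given the past, $\nabla F_m(\theta^j_{m,t},\xi^j_{m,t})$ has mean $\nabla F_m(\theta^j_{m,t})$. Moreover, $\mathbb E|\nabla F_m(\theta^j_{m,t},\xi^j_{m,t})|^2\le G^2$.*

We use one textbook fact (Nesterov, 2004, Theorem 2.1.5): if $0\le f(x)-f(y)-\nabla f(y)\cdot(x-y)\le\frac K2|x-y|^2$ for all $x,y$, then $\nabla f$ is $K$-Lipschitz.

Replacing $F_m(\theta)$ by $\mu G^{-2}F_m(G\theta/\mu)$, $\eta_t$ by $\mu\eta_t$ and $L$ by $L/\mu$, we may assume that $\mu=G=1\le L$. For random vectors, let $\langle U,V\rangle=\mathbb E[U\cdot V]$ and $\|U\|^2=\mathbb E|U|^2$. Write
$$h_t=\tau\eta_t,\qquad\rho_t=(\tau-1)\eta_t,\qquad\varepsilon(x)=\tfrac2L\big(\mathbb EF(x)-F^*\big).$$

Assumption 2 gives $\|g_{m,t}\|\le h_t$ and, by Jensen's inequality, $\|\nabla F_m(\theta^j_{m,t})\|\le1$. If a random $z\in\mathbb R^N$ is independent of $(U_1,\dots,U_N)$, then conditioning on $z$ and using the triangle inequality gives
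$$\Big\|\sum_kz(k)U_k\Big\|^2\le\mathbb E|z|_1^2\cdot\max_k\|U_k\|^2,\tag{4}$$
where $|z|_1=\sum_k|z(k)|$.

Let $\operatorname{avg}$ denote the average over $(m,j)\in[N]\times[\tau]$. We measure the drift from a model $x$ in iteration $t$ by
$$d_1=\operatorname{avg}\|x-\theta^j_{m,t}\|,\qquad d_2=\operatorname{avg}\|x-\theta^j_{m,t}\|^2.$$

### A.1 Proof of Theorem 1

Write $\varepsilon_t=\varepsilon(\theta_{i,t})$ and $s=s_t$, so that $h_t=1/s$. By Lemma A.2 below, Lemma A.1(i) applies with $P=M_t+\rho_t/4$. Since $a_{i,t}\le A_t$ and $h_t^2+\frac32h_t\rho_t=c_\tau/s^2$, it gives
$$\varepsilon_{t+1}\le\Big(1-\frac2s\Big)\varepsilon_t+\frac{c_\tau}{s^2}+\frac{2A_t+6M_t}s.$$

Let $K=c_\tau+(\alpha+1)\Delta$. We claim that $\varepsilon_t\le K/s_t+2M_t$. For $t=1$, smoothness gives $\varepsilon_1\le\Delta\le K/s_1$. If the claim holds at $t$, then
$$\varepsilon_{t+1}\le\frac{K(s-1)}{s^2}+2\Big(\frac{s+1}sM_t+\frac{A_t}s\Big)\le\frac K{s+1}+2M_{t+1},$$
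because $M_{t+1}=\frac s{s-1}M_t+\frac{A_t}s$. Undoing the scaling gives the first inequality in (2).

For the second, $c_\tau\le2\tau$ gives $\tau^2K\le B$, and $H_Ts_T=2\tau^2(\tau s_T-1)$ gives $2\tau^2M_T\le C_T/s_T$. ∎

### A.2 Deferred proofs of lemmas

**Lemma A.1 (Descent).** *Fix an iteration and omit its index. Let $x$ be a client model or the reference model, and let $S$ be its set. Put $\gamma=|S|/N$, $a=1/\gamma-1$ and $x^+=x+\frac1{|S|}\sum_{m\in S}g_m$.*

*(i) If $d_1\le2P$ and $d_2\le P$, then $\varepsilon(x^+)\le(1-2h)\varepsilon(x)+h^2+2h(a+3P)$.*

*(ii) If $S$ is uniform among the sets of its size, then $\varepsilon(x^+)\le(1-2h)\varepsilon(x)+h^2+2h(d_1+d_2)$.*

*Proof.* Let $v$, $v'$ and $\bar v$ be the averages of the exact gradients $\nabla F_m(\theta_m^j)$ over all $j$ and over $m\in S$, $m\notin S$ and $m\in[N]$, respectively. Set $v'=0$ if $\gamma=1$. By (4), all three have norm at most $1$, and $\|x^+-x\|\le h$. Smoothness and unbiasedness therefore give
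$$\varepsilon(x^+)\le\varepsilon(x)+h^2-\tfrac{2h}L\langle\nabla F(x),v\rangle.\tag{5}$$

**Step 1: A quadratic lower bound.** Define
$$\ell_{m,j}(\theta)=F_m(\theta_m^j)+\nabla F_m(\theta_m^j)\cdot(\theta-\theta_m^j)+\tfrac12|\theta-\theta_m^j|^2,\qquad\ell=\operatorname{avg}\ell_{m,j}.$$
The gradient of $\ell$ at $x$ is $w=\bar v+e$, where $e=x-\operatorname{avg}\theta_m^j$. Since $\ell\le F$ and $\ell$ has identity Hessian,
$$F^*\ge\min\ell=\ell(x)-\tfrac12|w|^2.$$
Each $F_m-\ell_{m,j}$ is convex and $(L-1)$-smooth, and it vanishes together with its gradient at $\theta_m^j$. Hence
$$L\varepsilon(x)\le\|w\|^2+(L-1)d_2,\qquad\|\nabla F(x)-w\|\le(L-1)d_1.$$
Inserting these into (5) and using $\|v\|\le1$, we obtain
$$\varepsilon(x^+)\le(1-2h)\varepsilon(x)+h^2+\tfrac{2h}L\big[(L-1)(d_1+d_2)+\langle w,w-v\rangle\big].\tag{6}$$

**Step 2: The remaining inner product.** Let $r=\|e\|$. Then $r\le d_1$, $r^2\le d_2$ and $\|w\|\le1+r$, so
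$$\langle w,w-v\rangle\le r+r^2+\langle w,\bar v-v\rangle.\tag{7}$$
If $S$ is uniform, averaging over $S$ makes the last term zero. This proves (ii).

For (i), it suffices to bound the right side of (7) by $3P+a$. The identity $\bar v=\gamma v+(1-\gamma)v'$ gives
$$\bar v-v=a(v'-\bar v)=(1-\gamma)(v'-v).$$

- If $r\le1$, use $\langle U,V\rangle\le\frac14\|U+V\|^2$ to get $\langle w,\bar v-v\rangle\le\frac a4\|e+v'\|^2\le a$. Then (7) is at most $r+r^2+a\le3P+a$.
- If $r>1$, use $4\gamma(1-\gamma)\le1$ to get $\|\bar v-v\|\le2(1-\gamma)\le\sqrt a$. Then (7) is at most $2r^2+2r\sqrt a\le3r^2+a\le3P+a$. ∎

**Lemma A.2 (Drift).** *In the setting of Theorem 1, let $x=\theta_{i,t}$ and $P=M_t+\rho_t/4$. Then $d_1\le2P$ and $d_2\le P$.*

*Proof.* **Step 1: Comparing the weights in one iteration.** Omit the iteration index. Let $z_m=\mathbf 1_{S_m}/|S_m|-\mathbf 1/N$ and $b_m=(\mathbb E|z_m-z_i|_1^2)^{1/2}$. We show that
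$$\frac1N\sum_mb_m\le2A,\qquad\frac1N\sum_mb_m^2\le A.\tag{8}$$
This is trivial for $N=1$, so let $N\ge2$. Direct computation gives $|z_m|_1=2(1-\gamma'_m)\le2a_m$ and $|z_m|^2=a_m/N$. The former proves the first inequality.

For the second, $z_m$ has coordinate sum $0$ and $m$-th coordinate $a_m/N$. By symmetry,
$$\mathbb Ez_m=\frac{a_m}{N-1}\Big(\mathbf 1_{\{m\}}-\frac{\mathbf 1}N\Big).$$
Independence and $a_m\le N-1$ now give
$$\sum_m\langle z_m,z_i\rangle=\frac{a_i}N-\sum_{m\ne i}\frac{a_ma_i}{N(N-1)^2}\ge0.$$
Since $|z|_1^2\le N|z|^2$, it follows that
$$\frac1N\sum_mb_m^2\le\sum_m\|z_m-z_i\|^2\le\sum_m\frac{a_m+a_i}N=A.$$

**Step 2: Summing over iterations.** By (1), (4) and the triangle inequality,
$$\|\theta_{i,t}-\theta^j_{m,t}\|\le\sum_{u<t}\frac{b_{m,u}}{s_u}+(j-1)\eta_t.$$
Averaging, and using (8) and $s_u\le s_t-1$, gives $d_1\le2M_t+\rho_t/2=2P$.

By Cauchy–Schwarz, the square of the right side is at most
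$$(t-1+\alpha)\Big(\sum_{u<t}\frac{b_{m,u}^2}{s_u^2}+\frac{\rho_t^2}\alpha\Big).$$
Averaging, and using (8), $s_t\rho_t\le1$ and $\alpha\ge4$, gives $d_2\le M_t+\rho_t/4=P$. ∎

## B Proofs for stochastic recovery

In B.1 and B.3 we keep the scaling and notation of Appendix A, and write $y_{m,t}=\theta_{m,t}-\theta_{0,t}$.

### B.1 Proof of Theorem 2

Let $Z_0=Y_0=0$ and
$$Z_t=\sum_{u\le t}h_u^2(A_u+2a_{0,u})(1-q)^{t-u+1},\qquad Y_t=\eta_t^2(D_t+E_t)=2(\tau-h_t)Z_t.$$

**Step 1: Drift.** In iteration $t$, let $n_m=\sum_kz_m(k)g_{k,t}$ for $0\le m\le N$, with $z_m$ defined as in Lemma A.2. Given the past and the updates, these vectors are independent and have mean zero. By (4), $\|n_m\|^2\le h_t^2a_{m,t}$.

The vector $y_{m,t+1}$ is $0$ if client $m$ is recovered, and $y_{m,t}+n_m-n_0$ otherwise. Thus
$$\|y_{m,t+1}\|^2\le(1-q)\big(\|y_{m,t}\|^2+h_t^2(a_{m,t}+a_{0,t})\big),$$
$$\langle y_{m,t+1},y_{i,t+1}\rangle=(1-q)^2\big(\langle y_{m,t},y_{i,t}\rangle+\|n_0\|^2\big)\qquad(m\ne i).$$
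These inner products are nonnegative by induction. So for both $x=\theta_{i,t}$ and $x=\theta_{0,t}$,
$$\frac1N\sum_m\|x-\theta_{m,t}\|^2\le\|y_{i,t}\|^2+\frac1N\sum_m\|y_{m,t}\|^2\le Z_{t-1}.$$
Including the local steps gives $d_1\le\sqrt{Z_{t-1}}+\rho_t/2$ and, by Cauchy–Schwarz, $d_2\le\tau Z_{t-1}+h_t\rho_t$.

**Step 2: Descent.** Since $2h_t\sqrt{Z_{t-1}}\le h_t^2+Z_{t-1}$, $\rho_t\le(\tau-1)h_t$ and $h_t\le\frac12$,
$$h_t^2+2h_t(d_1+d_2)\le2\tau h_t^2+(1+2\tau h_t)Z_{t-1}\le\eta_t^2Q+(1-2h_t)Y_{t-1}.$$
For $t\ge2$, the last step uses $1+2\tau h_t\le2(1-2h_t)(\tau-h_{t-1})$. By monotonicity, it suffices to check this at the upper bound $h_t=h_{t-1}=\tau/(4\tau+4)$. There it reduces to $2\tau+4\le2\tau^3+5\tau^2$, which holds for $\tau\ge1$.

Let $X_t=\max\{\varepsilon(\theta_{i,t}),\varepsilon(\theta_{0,t})\}$. The client's expected gap after recovery is a convex combination of the two gaps after aggregation. Lemma A.1(ii) therefore gives
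$$X_{t+1}+Y_t\le(1-2h_t)(X_t+Y_{t-1})+\eta_t^2(Q+D_t+E_t).$$
Unrolling from $X_1\le\Delta$ and discarding $Y_T\ge0$ proves (3). ∎

### B.2 Proof of Proposition 1

Take $N=2$, $\tau=1$, exact gradients and
$$F_1(\theta)=\tfrac12(\theta-1)^2,\qquad F_2(\theta)=\tfrac12(\theta+1)^2,\qquad\theta_1=1.$$
Then $L=\mu=\Delta=1$ and $F(\theta)-F^*=\theta^2/2$. Give client 1 the rate $1/2$, so that $S_{1,t}=\{1\}$. Give client 2 and the reference model the rate $1$, so that their models coincide. For $\eta_t\le1$, all models stay in $[-1,1]$, so $G=2$ is valid.

Fix $T$, put $\eta=\beta/\alpha$ and let $\alpha\to\infty$. Up to errors $O(\eta^2)$, the reference model moves by $-\eta$ in each iteration, while client 1 does not move between recoveries. Let $J\le T$ be the last iteration at whose end client 1 is recovered, with $J=0$ if there is none. Then
$$\mathbb EF(\theta_{1,T+1})-F^*=\tfrac12-\eta\,\mathbb EJ+O(\eta^2).$$
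The right side of (3) is $\frac12-\eta T+O(\eta^2)$. Since $q<1$, we have $\mathbb EJ<T$, so (3) fails for large $\alpha$. With the printed indices, the same expansions hold with $J\le T-1$. ∎

### B.3 Proof of Proposition 2

Every aggregated update has norm at most $h_t$, so
$$\|y_{m,t+1}\|\le\sqrt{1-q}\,\big(\|y_{m,t}\|+2h_t\big).$$
Hence $\|y_{m,t}\|=O(1/t)$, and $d_1+d_2=O(1/t)$ for $x=\theta_{0,t}$. The reference set is uniform, so Lemma A.1(ii) gives
$$\varepsilon(\theta_{0,t+1})\le(1-c/s_t)\,\varepsilon(\theta_{0,t})+C/s_t^2.$$
Here $C$ is a constant and $c=2h_ts_t$, which equals $2\beta\mu\tau$ in the original units.

Fix $0<p\le1$ with $p<c$. For $s\ge\max\{c,1\}$ and $K\ge C/(c-p)$,
$$(1-c/s)Ks^{-p}+Cs^{-2}\le(1-p/s)Ks^{-p}\le K(s+1)^{-p}.$$
Induction with $K$ large enough gives $\varepsilon(\theta_{0,t})=O(t^{-p})$. Finally, smoothness and strong convexity give
$$\varepsilon(\theta_{i,t})\le\|\theta_{i,t}-\theta^*\|^2\le2L\,\varepsilon(\theta_{0,t})+2\|y_{i,t}\|^2=O(t^{-p}).$$
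When $c>1$, we may take $p=1$. ∎
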